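# On the Anomalous Response of the Soft-Spin Sherrington–Kirkpatrick Model after a Quench

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lower bound on the long-term memory of the Sherrington–Kirkpatrick model with quartic soft spins. The system follows Langevin dynamics in zero field from independent Gaussian spins, and the thermodynamic limit is taken before the limit of large times.

At every positive temperature below $T_c$, and at no higher one, the response to the remote past, weighted by the correlation, stays above a positive constant. Near $T_c$ it equals $yq^3+O(q^{7/2})$, where $q$ is the plateau of the correlation and $y$ is the coefficient of the truncated model. The bound is therefore optimal to leading order, and it gives the value predicted by Cugliandolo and Kurchan.

No hypothesis is made on ergodicity breaking, on the fluctuation-dissipation ratio or on triangle relations.

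## 1. Introduction

A system that has equilibrated inside one region of phase space responds to a field only as the fluctuation-dissipation theorem (FDT) allows. A mean-field spin glass is expected to have an additional, anomalous response, accumulated over arbitrarily long times [1, 2].

Cugliandolo and Kurchan [3] made this quantitative for the Sherrington–Kirkpatrick (SK) model quenched from a random configuration. They collected the long-time susceptibilities into a function $P_d$, which would be a delta function at the Edwards–Anderson parameter $q$ in local equilibrium. Near the transition they found instead a fluctuation-dissipation ratio $X(C)=3yC$ for $C<q$, so that $P_d$ is Parisi's function. Their derivation rests on six assumptions. These include weak ergodicity breaking, weak long-term memory, the existence and monotonicity of $X$, and a triangle relation among three correlations.

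The status of these assumptions is still debated. The identification of $X$ with Parisi's function has been explained by stochastic stability, provided that one-time observables reach their equilibrium values [4]. Simulations, however, suggest that mean-field systems may remember their early history forever [5, 6]. A recent analysis of spherical models comes to the opposite view [7].

The rigorous literature is more limited. The mean-field equations are established for finite times [8, 9]. Their large-time behaviour has been analysed for the two-spin spherical model [10], and for other spherical models at high temperature or from special initial conditions [11]. For non-spherical spins it has been analysed under a rapid mixing condition [9], and then there is no anomaly. We know of no earlier quantitative lower bound on the anomalous response of the quenched SK model.

Here we obtain such a bound for the soft-spin model of Ref. [3], in the whole low temperature phase. It concerns the second moment of $P_d$, and near $T_c$ we complement it with a matching upper bound.

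The mechanism is the following. The slow field on a spin is the sum of a Gaussian part and a part produced by the spin's own remote past. Although the couplings have both signs, the effective single-spin dynamics is monotone, and so these two parts are positively correlated in a strong sense. A convexity argument then bounds the effect of the second part by the anomalous response. That effect cannot be small, because a purely Gaussian field would be unstable in the sense of de Almeida and Thouless [12].

Section 2 states the results and Section 3 describes the single-site process. Sections 4 and 5 establish, in the form we need, relations familiar in physics from Refs. [1, 3, 12, 13]. Section 6 proves the lower bound and Section 7 shows that it is attained near $T_c$. Section 8 discusses the scope of the results. Two technical points are left to the appendices.

## 2. The model and its anomalous response

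Let $J_{ij}=J_{ji}$, for $i<j$, be independent centred Gaussian variables of variance $1/N$, and let $J_{ii}=0$. Fix $a>0$ and put

$$H=-\sum_{i<j}J_{ij}s_is_j+\sum_iV(s_i),\qquad V(s)=a(s^2-1)^2 .$$

At temperature $T=1/\beta>0$ the spins obey

$$ds_i=\big(h_i-V'(s_i)\big)dt+dW_i,\qquad h=Js. \tag{2.1}$$

The $W_i$ are independent Brownian motions of variance $2T$ per unit time. The $s_i(0)$ are independent standard Gaussians. We write $E$ for the average over all the randomness, and define the correlation and the response by

$$C(t,u)=\lim_{N\to\infty}E\,s_1(t)s_1(u),\qquad \int_u^tG(t,v)\,dv=\lim_{N\to\infty}\frac{E\,s_1(t)\big(W_1(t)-W_1(u)\big)}{2T}. \tag{2.2}$$

By Girsanov's formula, the last ratio is the linear response of $s_1(t)$ to a field on site 1 switched on at time $u$. In these units FDT reads $G=\beta\,\partial_uC$. We shall see that $C$ and $G$ exist and are nonnegative.

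Section 4 shows that every sequence of times tending to infinity has a subsequence $t_n$ along which the following limits exist:

$$c(t-u)=\lim_nC(t_n+t,t_n+u),\qquad q=\lim_{t\to\infty}c(t),\qquad \chi=\beta\big(c(0)-q\big),$$

$$D=\lim_{L\to\infty}\lim_n\int_0^{t_n-L}G(t_n,u)\,C(t_n,u)\,du. \tag{2.3}$$

We call such a limit an *asymptotic state*, and we do not assume that it is unique.

The number $D$ is the anomaly we shall bound. With $c(0)$ in place of the unit spin length, the second moment of the function $P_d$ of Ref. [3] is

$$c(0)^2-2T\lim_n\int_0^{t_n}G\,C\,du=q^2-2TD .$$

Thus $P_d=\delta_q$ would require $D=0$. The solution of Ref. [3] gives $D=\int_0^q3yC^2\,dC=yq^3$.

To state the results we need the single-site magnetization

$$M_\chi(z)=\frac{\int x\,e^{\beta(zx+\chi x^2/2-V(x))}dx}{\int e^{\beta(zx+\chi x^2/2-V(x))}dx}. \tag{2.4}$$

The reduced temperature $\tau=M_1'(0)-1$ has negative derivative in $T$ and vanishes at a unique $T_c$ (Appendix B). This is the usual instability point of the paramagnet. At $T=T_c$ we put

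$$\gamma_c=-\tfrac12M_1'''(0)>0,\qquad y=\tfrac23\gamma_c^2 .$$

The results below are for finite $a$. For comparison, the Ising limit $a\to\infty$ gives $M_\chi(z)=\tanh\beta z$, $T_c=1$ and $y=2/3$, as in Ref. [3].

**Theorem 1.** *If $T\ge T_c$, every asymptotic state has $q=D=0$. If $0<T<T_c$, every asymptotic state has $0<\chi\le1$, $q\ge q_*(a,T)>0$ and*

$$D\ \ge\ \frac{q\,E\,M'(\xi)^2-E\,M(\xi)^2}{2M'(0)+2q\sup|M'''|}\ >0, \tag{2.5}$$

*where $M=M_\chi$ and $\xi$ is centred Gaussian of variance $q$. In particular, for $T<T_c$ there is $D_*(a,T)>0$ such that*

$$\liminf_{t\to\infty}\int_0^{t-L}G(t,u)\,C(t,u)\,du\ \ge\ D_*\qquad\text{for every }L\ge0. \tag{2.6}$$

**Theorem 2.** *Fix $a$. As $T\uparrow T_c$, uniformly over the asymptotic states,*

$$q=\frac{\tau}{\gamma_c}+O(\tau^2),\qquad 1-\chi=\frac32\,yq^2+O(q^{5/2}),\qquad D=yq^3+O(q^{7/2}). \tag{2.7}$$

*The right-hand side of (2.5) is also $yq^3+O(q^{7/2})$.*

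## 3. The single-site process

Throughout, $\|\cdot\|$ is the $L^2$ norm. The letter $K$ denotes constants that depend only on $a$ and $T$, locally uniformly in $T$. For a finite signed measure $\phi$ on the time axis we write $x(\phi)=\int x\,d\phi$.

We set $J=0$ on the exponentially rare event that its operator norm exceeds 3. This changes no limit, and it gives $\|h_1(\phi)\|\le3\|s_1(\phi)\|$. Itô's formula then yields $\frac{d}{dt}Es_1^4\le K-K^{-1}Es_1^6$. Hence, uniformly in $N$ and in time,

$$Es_1(t)^4+\int_t^{t+1}Es_1^6\le K,\qquad \|s_1(t)-s_1(u)\|^2+\|h_1(t)-h_1(u)\|^2\le K|t-u|. \tag{3.1}$$

In Section 5 we shall need three copies $\alpha=1,2,3$ of the system with the same $J$. Their initial values and noises are $\sqrt\rho$ times a common part plus $\sqrt{1-\rho}$ times independent parts, with $\rho\in[0,1]$. We omit the index when only one copy is involved.

**Proposition 3.** *As $N\to\infty$, the finite-dimensional laws and second moments of $(s_1^\alpha,h_1^\alpha,W_1^\alpha)_\alpha$ converge to those of a process $(x^\alpha,h^\alpha,W^\alpha)_\alpha$. Each copy satisfies*

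$$dx=\big(h-V'(x)\big)dt+dW,\qquad h=\eta+w,\qquad w(t)=\int_0^tG(t,u)x(u)\,du. \tag{3.2}$$

*The $\eta^\alpha$ are jointly Gaussian, centred, and independent of the initial values and the noises, with*

$$E\,\eta^\alpha(t)\eta^{\alpha'}(u)=E\,x^\alpha(t)x^{\alpha'}(u).$$

*These covariances are continuous in $\rho$. Moreover $C\ge0$, $G\ge0$ and $\int_0^tG(t,u)^2du\le K$.*

These are the equations of Sompolinsky and Zippelius [1]. Appendix A derives this version from a known theorem. We draw three consequences.

*i. Monotonicity.* The path $x$ is determined by $x(0)$ and the forcing $\int\eta+W$. It cannot decrease when a nonnegative function is added to $\eta$, or equivalently to $dW/dt$. Indeed, since $V''\ge-4a$ and $G\ge0$, the negative part $e$ of the resulting change of $x$ obeys $\dot e\le4ae+\int Ge$. It therefore vanishes by Gronwall's lemma.

*ii. Integration by parts.* The Gaussian variable

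$$\eta^{\alpha'}(t')-\frac1{2T}\int_0^tE\big[x^{\alpha'}(t')x^\alpha(u)\big]\,dW^\alpha(u)$$

is uncorrelated with the initial value and the forcing of copy $\alpha$ up to time $t$. It is therefore independent of $x^\alpha(t)$, and (2.2) gives

$$E\,x^\alpha(t)\,\eta^{\alpha'}(t')=E\,w^\alpha(t)\,x^{\alpha'}(t'). \tag{3.3}$$

*iii. Bessel's inequality.* By (3.3), the projection of $x(t)$ on the linear span of $\eta$ is $\int G(t,u)\eta(u)du$. The projection of $x(\phi)$ thus has norm $\|w(\phi)\|$. Let $\sigma=\|\eta(\phi)\|$. The cubic Hermite polynomial of $\eta(\phi)$ is orthogonal to that span, so

$$\|w(\phi)\|^2+\frac{\big(E\,x(\phi)[\eta(\phi)^3-3\sigma^2\eta(\phi)]\big)^2}{6\sigma^6}\le\|x(\phi)\|^2. \tag{3.4}$$

The second term is omitted if $\sigma=0$.

## 4. Asymptotic states

From now on times are measured from $t_n$. By (3.1), the finite-dimensional laws of $x,h,\eta$ and of the increments of $W$ converge along a subsequence. The limit is defined on the whole time axis, and we denote it by the same letters. The words "at finite $n$" refer to the process (3.2) before this limit.

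The bounds (3.1) justify the following passages to the limit.

- Integrals of these processes over bounded intervals converge jointly in law, by equicontinuity in $L^2$. So do integrals of $V'(x)$, by equicontinuity in $L^1$.
- The expectation of a product converges if one factor is bounded in $L^2$ and the other in $L^4$. This covers $x$, the Gaussian variables, and one factor $h$ or $w$.
- Norms involving $h$ or $w$ can only decrease in the limit.

In particular the first equation in (3.2) persists. The increments of $W$ after any time remain independent of $(x,h)$ before that time.

### 4.1 Time reversal

We use the idea of Cugliandolo, Dean and Kurchan [14] that a vanishing entropy production forces FDT at fixed time differences.

At finite $N$, let $p_t$ be the density of $s(t)$ given $J$. The free energy

$$\mathcal F_N(t)=N^{-1}E\big[H(s(t))+T\log p_t(s(t))\big]$$

is nonincreasing, with

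$$\dot{\mathcal F}_N=-N^{-1}E|v|^2,\qquad v=-\nabla H-T\nabla\log p_t .$$

It is at most $K$ at the quench. It is always at least $-K$, because $H\ge\sum_i(V(s_i)-\frac32s_i^2)$. We let $N\to\infty$ along a subsequence on which $\mathcal F_N$ converges at all integer ages. The limit is bounded and monotone. Hence the drop of $\mathcal F_N$ over any fixed window around $t_n$ tends to zero when $N\to\infty$ and then $n\to\infty$.

The drift in (2.1) has finite energy, so the time reversal theorem [15] applies. It says that $u\mapsto s(t-u)$ is a diffusion with drift $-\nabla H-2v$, driven by a Brownian motion independent of $(J,s(t))$.

Let $s'$ solve (2.1) with that Brownian motion and with $s'(0)=s(t)$. Given $(J,s(t))$, the paths $s'$ and $s(t+\cdot)$ are independent and have the same law. The Hessian of $H$ is at least $-(4a+3)$, so Gronwall's lemma gives

$$N^{-1}E|s'(u)-s(t-u)|^2\le Ke^{Ku}\big(\mathcal F_N(t-u)-\mathcal F_N(t)\big)\longrightarrow0. \tag{4.1}$$

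It follows that the law of the limit $(x,h)$ is invariant under reflection about every $t$. It is therefore stationary, which gives the function $c$ of Section 2.

Under reflection, the noise increment over $[u,u']$ becomes $W(u')-W(u)-2(x(u')-x(u))$. This variable is thus centred and independent of $(x,h)$ after $u'$. For every square integrable functional $F$ of $(x,h)$ on $[u',\infty)$ we obtain

$$E\,F\big(W(u')-W(u)\big)=2E\,F\big(x(u')-x(u)\big). \tag{4.2}$$

Taking $F=x(t)$ shows that $\int_u^tG(t,v)dv\to\beta(c(0)-c(t-u))$. Since $G$ and $C$ are nonnegative, $c$ decreases on $[0,\infty)$ to a limit $q\ge0$. On bounded intervals, $G(t,t-v)dv$ converges weakly to the measure

$$r(dv)=-\beta\,dc(v).$$

The total mass of $r$ is $\chi$. It is positive because $x$ is not constant in time.

Equation (4.1) also limits what the remote past can predict. Let $\mathcal P$ be generated by $J$ and the trajectory up to time $-L$. Applying (4.1) at $t=-L$ gives, for $u,u'\ge-L$,

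$$N^{-1}E\big[E(s(u)|\mathcal P)\cdot E(s(u')|\mathcal P)\big]=N^{-1}E\big[s'(u+L)\cdot s(u')\big]\longrightarrow c(u+u'+2L).$$

Now let $Y$ belong, at finite $n$, to the closed linear span of $x$ and $h$ before $-L$. The Cauchy–Schwarz inequality at finite $N$ gives

$$|E\,Yx(\phi)|\le\big(\pi_L(\phi)+o(1)\big)\|Y\|,\qquad \pi_L(\phi)^2=\iint c(u+u'+2L)\,\phi(du)\phi(du'). \tag{4.3}$$

The error vanishes as $n\to\infty$. It does so uniformly in $Y$, and uniformly over $\phi$ of bounded total variation carried by a fixed compact subset of $[-L,\infty)$. Since $c$ has a limit at infinity, $\pi_L(\delta_t-\delta_{t'})\to0$ as $L\to\infty$.

### 4.2 The field of the remote past

Write $(r*x)(t)=\int x(t-v)\,r(dv)$. We first show that

$$A=w(t)-(r*x)(t) \tag{4.4}$$

does not depend on $t$.

Fix $t,t'$ and take $L$ large. At finite $n$, split the measure $(G(t,u)-G(t',u))du$ into its part $\psi$ before $-L$ and its part $\phi$ after $-L$. Equation (3.3) gives

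$$E\big(x(t)-x(t')\big)\eta(\psi)=\|x(\psi)\|^2+E\,x(\phi)x(\psi).$$

Both $\eta(\psi)$ and $x(\psi)$ are admissible in (4.3), and they have the same norm. Hence

$$\|w(t)-w(t')-x(\phi)\|=\|x(\psi)\|\le\pi_L(\delta_t-\delta_{t'})+\pi_L(\phi)+o(1).$$

As $n\to\infty$, $\phi$ tends to the restriction $\phi_L$ to $[-L,\infty)$ of a fixed finite measure of total mass zero. Writing $c=q+(c-q)$, dominated convergence gives $\pi_L(\phi_L)\to0$ as $L\to\infty$. This proves the claim.

Let $m$ and $\xi$ be the $L^2$ limits of the averages of $x$ and $\eta$ over $[0,\ell]$ as $\ell\to\infty$. Then $Em^2=q$, and $\xi$ is centred Gaussian of variance $q$. The slow field on the spin is

$$z=\xi+A .$$

The averages of $w$ tend to $\chi m+A$, and those of $h$ tend to $\chi m+z$. Therefore $z$ is measurable with respect to the shift-invariant $\sigma$-field $\mathcal I$ of $(x,h)$.

The two properties of $A$ on which the lower bound rests are

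$$E\,mA=D, \tag{4.5}$$

$$E\,Af(\xi)\ge0\quad\text{for every continuous nondecreasing }f\text{ of polynomial growth}. \tag{4.6}$$

To prove them, let $A_L$ be the limit of $\int_{u<-L}G(0,u)x(u)du$ as $n\to\infty$. For large $n$ the norm of this integral is bounded independently of $L$, and $A_L\to A$ in $L^2$. The limit (2.3) therefore exists and equals $E\,x(0)A$. By (4.3),

$$|E(x(t)-x(0))A_L|\le K\pi_L(\delta_t-\delta_0)\longrightarrow0 .$$

So $E\,x(t)A=D$ for all $t$, and averaging over $t$ gives (4.5).

For (4.6), work at finite $n$ and let $\xi_\ell$ be the average of $\eta$ over $[0,\ell]$. Decompose $\eta(v)=k(v)\xi_\ell+\eta^\perp(v)$, with $\eta^\perp$ independent of $\xi_\ell$. Since $C\ge0$, we have $k\ge0$. By monotonicity, $E[x(u)|\xi_\ell]$ is a nondecreasing function of $\xi_\ell$, and its mean is zero by spin-flip symmetry. Hence $E\,x(u)f(\xi_\ell)\ge0$. Integrate this against $G(0,u)\ge0$ over $u<-L$. Letting $n$, $L$ and $\ell$ tend to infinity, in this order, gives (4.6).

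### 4.3 The spin within a trap

We now show that, given $\mathcal I$, the spin has the density appearing in (2.4).

Let $F=f(x(0))$, with $f$ smooth, bounded and nondecreasing. Let $Z\ge0$ be bounded and $\mathcal I$-measurable. Up to null sets, $Z$ is a functional of $(x,h)$ on any half-line. For $u\le0$ define the bounded continuous function

$$R(u)=\beta\,E\,ZFx(u).$$

At finite $n$, we use in place of $Z$ a bounded continuous function $Z'\ge0$ of finitely many values of $(x,h)$ before $-L$. The measure

$$dR_n(u)=\frac1{2T}E\,[Z'F\,dW(u)]\quad\text{on }[-L,0]$$

is positive. Indeed, for $k\ge0$, monotonicity makes $F$ nondecreasing in the Gaussian variable $\int_{-L}^0k\,dW$ when all the orthogonal Gaussian variables are fixed, while $Z'$ does not depend on it.

Let $\tilde\eta$ be $\eta$ minus its projection on the values of $\eta$ before $-L$, and let $\tilde C$ be its covariance. The argument for (3.3), applied conditionally on everything before $-L$, gives for $t\ge0$

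$$E\,Z'F\big(\tilde\eta(0)-\tilde\eta(t)\big)=\int_{-L}^0\big(\tilde C(0,u)-\tilde C(t,u)\big)\,dR_n(u).$$

Since $\eta$ and $x$ have the same covariance, (4.3) bounds the norm of the projection of $\eta(0)-\eta(t)$ by $\pi_L(\delta_0-\delta_t)+o(1)$. We may therefore remove the tildes on both sides. The error is at most a constant times

$$\Big(1+\int dR_n\Big)\big(\pi_L(\delta_0-\delta_t)+o(1)\big).$$

Let $n\to\infty$, and then let $Z'\to Z$ boundedly in probability. By (4.2), $dR_n$ becomes $dR$. Thus $R$ is nondecreasing, and the mass of $dR$ is bounded independently of $L$. Letting $L\to\infty$ we obtain

$$E\,ZF\big(\eta(0)-\eta(t)\big)=\int_{-\infty}^0\big(c(u)-c(t-u)\big)\,dR(u).$$

Averaging over $t\in[0,\ell]$ and letting $\ell\to\infty$ gives the first of the following relations. The second is the definition of $r$:

$$E\,ZF\big(\eta(0)-\xi\big)=\int_{-\infty}^0(c-q)\,dR,\qquad E\,ZF\,(r*x)(0)=\int_{-\infty}^0R\,dc .$$

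Their sum is the boundary term $(c(0)-q)R(0)=\chi\,E\,ZFx(0)$. Since $h=(\eta-\xi)+r*x+z$, we conclude that at time $0$

$$E\,Zf(x)\,h=E\,Zf(x)\,(z+\chi x).$$

By linearity this holds for every smooth $f$ of compact support.

For such $f$, stationarity and Itô's formula give $E\,Z[(h-V'(x))f(x)+Tf'(x)]=0$. The conditional law $p$ of $x(0)$ given $\mathcal I$ therefore solves $Tp'=(z+\chi x-V')p$ in the sense of distributions. It is thus the law in (2.4), whose mean is $M(z)$ and whose variance is $TM'(z)$, with $M=M_\chi$. Consequently

$$m=M(z),\qquad q=E\,M(z)^2,\qquad\chi=E\,M'(z). \tag{4.7}$$

### 4.4 The plateau

For $\phi$ of total mass zero, (3.4) and (4.4) give $\|(r*x)(\phi)\|\le\|x(\phi)\|$. The Fourier transform of $r$ therefore has modulus at most one at every nonzero point in the support of the spectral measure of $c-q$.

This measure has no atom at the origin, since $c-q\to0$. It charges every neighbourhood of the origin, since the integral of $c-q\ge0$ against any Fejér kernel is positive. By continuity of the Fourier transform,

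$$\chi\le1 . \tag{4.8}$$

Put $\kappa=M_\chi'(0)$. Appendix B shows that both $\kappa$ and $\chi+1/\kappa$ increase with $\chi$. Hence

$$\kappa\le1+\tau,\qquad \chi+\frac1\kappa\le1+\frac1{1+\tau}. \tag{4.9}$$

Using $1/\kappa\ge2-\kappa$, then (4.7), and then (B.1), we find

$$\frac\tau{1+\tau}\le\kappa-\chi=E\,[M'(0)-M'(z)]\le K\,E\,M(z)^2=Kq. \tag{4.10}$$

Thus $q\ge q_*>0$ for $T<T_c$.

## 5. Marginality

We show that every asymptotic state with $q>0$ satisfies

$$E\,M'(z)^2=1. \tag{5.1}$$

The method is to compare runs with correlated randomness. An interpolation between correlated instances was used by Huang and Sellke [16] to exclude convergence to stable minima.

Fix $0<\epsilon<\sqrt q$. Choose $\ell$ so that the average $\bar x$ of $x$ over $[0,\ell]$ satisfies $\|\bar x-m\|\le\epsilon/4$.

Consider the three copies at finite $n$. The distance $\|\bar x^1-\bar x^2\|$ is continuous in $\rho$ and vanishes at $\rho=1$. At $\rho=0$ the copies are uncorrelated by spin-flip symmetry, so the distance is at least $\sqrt{2q}-o(1)$. We choose $\rho_n$ so that it equals $\epsilon$, and pass to a joint limit along a further subsequence.

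Each copy then has the law of the given state. Denote by $\Delta$ the difference between copies 1 and 2, and put $d=\|\Delta m\|^2$. Then

$$\epsilon/2\le\sqrt d\le3\epsilon/2 ,$$

and the other two pairs are at the same distance.

The variable $\Delta\xi$ is Gaussian of variance $d$. It is independent of copy 3, because $\eta^1-\eta^2$ is uncorrelated with $\eta^3$ by permutation symmetry.

Averaging (3.3) over long intervals gives $E\,\Delta m\,\Delta\xi=\chi d+E\,\Delta m\,\Delta A$. Equivalently,

$$E\,\Delta m\,\Delta z+\chi d=2E\,\Delta m\,\Delta\xi. \tag{5.2}$$

Let $S=\Delta m/\Delta z\in(0,\kappa]$, with $S=M'(z^1)$ when $\Delta z=0$. For $|\theta|\le1/(2\kappa)$ we have pointwise

$$2\Delta m\,\Delta\xi\le\Big(\frac1S-\theta\Big)(\Delta m)^2+\frac{S}{1-\theta S}(\Delta\xi)^2 .$$

Insert this in (5.2). The terms $E\,\Delta m\,\Delta z$ cancel, and we are left with

$$\chi+\theta\le E\Big[\frac{(\Delta\xi)^2}{d}\,\frac S{1-\theta S}\Big].$$

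Now let $\epsilon\to0$. The law of each $z^\alpha$ is fixed and $M$ is strictly increasing, so $S-M'(z^3)\to0$ in probability. The factor $(\Delta\xi)^2/d$ is the square of a standard Gaussian independent of $z^3$. Therefore

$$\chi+\theta\le E\,\frac{M'(z)}{1-\theta M'(z)}$$

for small $\theta$ of either sign. By (4.7) equality holds at $\theta=0$. The two derivatives must agree there, and this is (5.1).

If $T\ge T_c$, then (4.9) gives $M'(z)\le\kappa\le1$, with $M'(z)<\kappa$ unless $z=0$. If $q$ were positive, (5.1) would force $z=0$, and hence $q=0$. So $q=0$, and $D=0$ by (4.5). This is the first assertion of Theorem 1.

## 6. The lower bound

Let $T<T_c$ and define

$$\Phi(v)=\int_0^vM,\qquad\Psi=M^2-q\,M'^2,\qquad K_0=2\kappa+2q\sup|M'''| .$$

By Appendix B, $MM''\le0$ and $0<M'\le\kappa$. Hence

$$\Psi''=2M'^2+2MM''-2qM''^2-2qM'M'''\le K_0M'=K_0\Phi'' .$$

The function $\Theta=K_0\Phi-\Psi$ is thus convex, so that $\Theta(z)\ge\Theta(\xi)+A\Theta'(\xi)$. The last term has nonnegative mean by (4.6). Using next the convexity of $\Phi$, and then (4.5) and (4.7), we obtain

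$$E\Psi(z)-E\Psi(\xi)\le K_0\,E[\Phi(z)-\Phi(\xi)]\le K_0\,E\,AM(z)=K_0D. \tag{6.1}$$

By (4.7) and (5.1), $E\Psi(z)=0$. So (6.1) is exactly the first inequality in (2.5).

To see that the bound is positive, expand the odd function $M(\xi)$ in orthonormal Hermite polynomials of $\xi/\sqrt q$, with coefficients $b_k$. Then

$$q\,EM'(\xi)^2-EM(\xi)^2=\sum_{k\ge1}(k-1)b_k^2\ \ge\ 2b_3^2=\frac{q^3}{3}\big(EM'''(\xi)\big)^2. \tag{6.2}$$

The sum is strictly positive because $M$ is not linear. It is continuous in $(q,\chi)$, which ranges over the compact set $[q_*,K]\times[0,1]$, and $K_0$ is bounded there. Hence $D\ge D_*>0$ in all asymptotic states.

Finally, fix $L$ and extract an asymptotic state from a sequence realizing the lower limit in (2.6). The integral decreases with $L$ because $GC\ge0$, so its limit is at least $D$. This completes the proof of Theorem 1.

## 7. Near the transition

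In this section all estimates are uniform for $T$ close to and below $T_c$. We write $\gamma=-M'''(0)/2$.

### 7.1 The size of the fields

By (5.1) and (4.9), $1\le\kappa\le1+\tau$ and

$$E[\kappa^2-M'(z)^2]=\kappa^2-1=O(\tau).$$

With (B.1) this gives $E\min(z^2,1)=O(\tau)$.

Applied to long averages, (3.4) gives $\|\chi m+A\|\le\sqrt q$, whence $\|z\|\le3\sqrt q$. Moreover $M(v)^2\le v^2/18$ for all sufficiently large $|v|$. Therefore

$$q=EM(z)^2\le\frac q2+K\,E\min(z^2,1),$$

so $q=O(\tau)$. Together with (4.10), this shows that $q$ and $\tau$ are of the same order.

Put $\mathrm{He}=\xi^3-3q\xi$ and $b=E[m\,\mathrm{He}]$. By (4.5), the full inequality (3.4) for long averages reads

$$2\chi D+\|A\|^2+\frac{b^2}{6q^3}\le q(1-\chi^2). \tag{7.1}$$

By (4.7) and (5.1), $1-\chi^2$ is the variance of $M'(z)$. We have $M'(\xi)=\kappa-\gamma\xi^2+O(\xi^4)$ and $|M'(z)-M'(\xi)|\le K|A|$. Hence

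$$\sqrt{1-\chi^2}=\sqrt2\,\gamma q+O(q^2+\|A\|).$$

Since $D\ge0$, (7.1) implies $\|A\|^2\le Kq(q^2+\|A\|^2)$. For small $q$ it follows that

$$\|A\|^2=O(q^3),\qquad1-\chi^2=2\gamma^2q^2+O(q^{5/2}),\qquad D=O(q^3). \tag{7.2}$$

### 7.2 The cubic term

By (B.1),

$$|M(z)-M(\xi)-\kappa A|\le K\big(|A|\xi^2+|A|^{3/2}\big).$$

Gaussian integration by parts gives $E[M(\xi)\mathrm{He}]=q^3EM'''(\xi)=-2\gamma q^3+O(q^4)$. Using Hölder's inequality and (7.2) for the remainder,

$$b=-2\gamma q^3+\kappa\,E[A\,\mathrm{He}]+O(q^{15/4}). \tag{7.3}$$

The Cauchy–Schwarz inequality would bound the middle term only by $O(q^3)$. To do better we use (4.6) again.

First, since $M$ is increasing and $|M(\xi)-\kappa\xi|\le K|\xi|^3$,

$$D=E\,AM(\xi+A)\ge E\,AM(\xi)\ge\kappa\,EA\xi-O(q^3).$$

Together with (4.6) and (7.2), this gives $0\le EA\xi\le Kq^3$.

Next, let $\lambda=q^{1/4}$. Define $f(v)=3\lambda^2v-v^3$ on $[-\lambda,\lambda]$, and extend it by constants outside. This function is nondecreasing. The $L^2$ norm of $f(\xi)-(3\lambda^2\xi-\xi^3)$ is smaller than any power of $q$. Hence (4.6) yields

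$$E[A\,\mathrm{He}]\le EA\xi^3\le3\lambda^2EA\xi+O(q^4)\le Kq^{7/2}.$$

By (7.3), $b\le-2\gamma q^3+Kq^{7/2}$. Inserting this and (7.2) into (7.1) gives

$$2\chi D\le2\gamma^2q^3-\tfrac23\gamma^2q^3+Kq^{7/2}.$$

In the other direction, (6.2) and $K_0=2+O(q)$ bound the right-hand side of (2.5) from below. Altogether,

$$\tfrac23\gamma^2q^3-Kq^4\ \le\ \frac{qEM'(\xi)^2-EM(\xi)^2}{K_0}\ \le\ D\ \le\ \tfrac23\gamma^2q^3+Kq^{7/2}. \tag{7.4}$$

### 7.3 The value of $q$

The function $M'^2$ is even and has a bounded second derivative. Replacing $z$ by $\xi$ in (5.1) therefore costs $O(\|\xi\|\|A\|+\|A\|^2)=O(q^2)$. This gives $1=\kappa^2-2\kappa\gamma q+O(q^2)$, that is,

$$\kappa=1+\gamma q+O(q^2).$$

On the other hand $1-\chi=O(q^2)$, and $M$ is smooth in $(T,\chi)$. So $\kappa=1+\tau+O(q^2)$ and $\gamma=\gamma_c+O(\tau)$. It follows that $q=\tau/\gamma_c+O(\tau^2)$. Equations (7.2) and (7.4) now give the remaining assertions of Theorem 2.

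## 8. Discussion and conclusions

Since $C$ is bounded, (2.6) also bounds the thermoremanent response $\int_0^{t-L}G(t,u)du$ from below. Suppose that a field is applied from the quench and removed at a late time. Below $T_c$ it leaves a linear response that no fixed delay $L$ can erase.

The qualitative conclusion of Ref. [3], that the system never reaches local equilibrium, then needs only one of the six assumptions.

**Corollary 4.** *Let $T<T_c$, and assume weak long-term memory: $\int_0^uG(t,v)dv\to0$ as $t\to\infty$, for every fixed $u$. Then there is no function $c$ for which*

$$C(t,u)-c(t-u)\to0\qquad\text{and}\qquad\int_u^tG(t,v)\,dv-\beta\big(c(0)-c(t-u)\big)\to0$$

*as $u\to\infty$, uniformly in $t\ge u$.*

Indeed, such a $c$ would be the correlation of every asymptotic state. The hypotheses would then give

$$\limsup_{t\to\infty}\int_0^{t-L}G(t,v)\,dv\le\beta\big(c(L)-q\big).$$

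The right-hand side vanishes as $L\to\infty$, which contradicts (2.6).

Quantitatively, Theorem 2 shows that the prediction $D=yq^3$ cannot be improved at leading order. Any description of this quench must reproduce it, whether ergodicity is broken weakly or strongly. For the same reason, observing this value is not evidence for dynamical ultrametricity. A test of ultrametricity has to involve other moments of $P_d$, higher orders in $\tau$, or the triangle relations themselves.

We have not determined the function $X(C)$. Nor have we decided whether the anomalous response comes from late times or from the first moments after the quench. The bound (2.5) is not claimed to be optimal far below $T_c$. Ising spins with Glauber dynamics, and the model in a field, are not covered by the proof.

## Appendix A

In this appendix we prove Proposition 3. The passage from discrete to continuous time follows the strategy of Refs. [9, 17].

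We use the following form of state evolution. Let $\omega_i$ be independent, identically distributed Gaussian vectors, independent of $J$. Suppose that

$$h_k=Js_k,\qquad s_{k,i}=F_k(h_{0,i},\dots,h_{k-1,i};\omega_i),$$

where $F_k$ has bounded derivatives of orders one to three. Then, for any fixed number of steps, the variables at site 1 converge in law and in moments to those of the recursion

$$x_k=F_k(h_0,\dots,h_{k-1};\omega),\qquad h_k=\eta_k+\sum_{j<k}E\Big[\frac{\partial x_k}{\partial\eta_j}\Big]x_j. \tag{A.1}$$

Here $\eta$ is centred Gaussian and independent of $\omega$, with $E\eta_k\eta_j=Ex_kx_j$. This is Theorem 2.4 of Ref. [18], applied conditionally on the $\omega_i$, together with the law of large numbers for the site averages in its Definition 2.3.

Take a time step $\epsilon<1/(8a)$ and consider the implicit scheme

$$s_{k+1}+\epsilon V'(s_{k+1})=s_k+\epsilon h_k+\zeta_k,\qquad\zeta_k=W((k+1)\epsilon)-W(k\epsilon). \tag{A.2}$$

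The inverse of $s\mapsto s+\epsilon V'(s)$ is increasing and has bounded derivatives. So (A.1) applies, with the three copies updated in turn.

By induction, each $x_k^\alpha$ depends only on the initial value, the $\eta_j$ and the $\zeta_j$ of its own copy, and it is nondecreasing in all of them. In particular no memory term couples different copies. Since $\eta_j$ and $\zeta_j$ enter only through $\epsilon\eta_j+\zeta_j$,

$$G_{kj}:=\frac1\epsilon E\frac{\partial x_k}{\partial\eta_j}=\frac{E\,x_k\zeta_j}{2T\epsilon}\ge0,\qquad\epsilon\sum_jG_{kj}^2\le\frac{Ex_k^2}{2T}. \tag{A.3}$$

Pitt's theorem [19] states that nondecreasing functions of a Gaussian vector with nonnegative covariances have nonnegative covariance. The $x_k$ are centred, so a second induction gives $Ex_kx_j\ge0$.

It remains to let $\epsilon\to0$, uniformly in $N$, on a fixed time interval. Constants may now depend on that interval. By (A.2) and the convexity of the fourth power, at each site

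$$s_{k+1}^4+4\epsilon s_{k+1}^3\big(V'(s_{k+1})-h_k\big)\le(s_k+\zeta_k)^4 .$$

Taking expectations and summing bounds $Es_{k,1}^4$ and $\epsilon\sum_kEs_{k,1}^6$.

On $(k\epsilon,(k+1)\epsilon]$ put $s^-=s_k$ and $s^+=s_{k+1}$. The process

$$\tilde s(t)=s(0)+\int_0^t\big(Js^--V'(s^+)\big)du+W(t)$$

agrees with the scheme on the grid and satisfies $E\int|\tilde s-s^\pm|^2\le KN\epsilon$. The noise cancels in $s-\tilde s$, and $V''\ge-4a$ gives

$$\frac d{dt}|s-\tilde s|^2\le K\big(|s-\tilde s|^2+|\tilde s-s^-|^2+|\tilde s-s^+|^2\big)+2|V'(s)-V'(s^+)|\,|\tilde s-s^+| .$$

The sixth moment bounds and Gronwall's lemma yield $E|s-\tilde s|^2\le KN\sqrt\epsilon$.

The same calculation applies to two solutions of (2.1) with different $\rho$, after subtracting their noises. It gives continuity in $\rho$, uniformly in $N$.

The limits $N\to\infty$ and $\epsilon\to0$ therefore exist and commute, for finite-dimensional laws and for second moments. By (A.3) the discrete responses converge weakly in $L^2$ to a nonnegative $G(t,\cdot)$ satisfying (2.2). By equicontinuity in mean square, the memory terms converge jointly to $w$. Gaussianity, independence and $C\ge0$ pass to the limit, and so does equation (2.1) at site 1. This proves the proposition.

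## Appendix B

Here we collect the properties of $M=M_\chi$. Its weight is $e^{\beta zx-U(x)}$, with $U=\lambda x^4+\mu x^2$ and $\lambda>0$. The function $M$ is odd and smooth in $(T,\chi,z)$. Its $k$-th derivative is $\beta^k$ times the cumulant of order $k+1$. In particular $M'>0$.

*Concavity.* If $U$ is even and $U'$ is convex on $[0,\infty)$, the magnetization is concave for $z\ge0$. This is the Griffiths–Hurst–Sherman inequality in the form of Ref. [20]. Hence $MM''\le0$ and $M'\le\kappa$.

*Large fields.* Let $x_z$ be the global minimum of $U-\beta zx$. At the point $x$ this function exceeds its minimum by

$$(x-x_z)^2\big[\lambda(x+x_z)^2+2\lambda x_z^2+\mu\big].$$

As $|z|\to\infty$ we have $|x_z|\to\infty$, and the moments of $x_z(x-x_z)$ stay bounded. So $M'$, $M''$ and $M'''$ tend to zero, locally uniformly in $(T,\chi)$. They are therefore bounded, and $M(z)/z\to0$.

*Zero field.* At $z=0$, integration by parts gives $\langle xU'\rangle=1$ and $\langle x^3U'\rangle=3\langle x^2\rangle$. Under the law biased by $x^2$, the variables $x^2$ and $U'/x=4\lambda x^2+2\mu$ have strictly positive covariance. This reads

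$$\langle x^4\rangle<3\langle x^2\rangle^2,$$

so $M'''(0)<0$. Combined with the two preceding properties, this gives, uniformly for $\chi\in[0,1]$,

$$K^{-1}\min(z^2,1)\le\kappa-M'(z)\le K\min(z^2,1),\qquad\min(z^2,1)\le KM(z)^2. \tag{B.1}$$

It also gives

$$0<\frac{d\kappa}{d\chi}=\frac{\beta^2}2\big(\langle x^4\rangle-\langle x^2\rangle^2\big)<\kappa^2 .$$

Thus $\kappa$ and $\chi+1/\kappa$ both increase with $\chi$.

*The critical temperature.* Substituting $x=\sqrt T\,v$ shows that $1+\tau$ is the mean of $v^2$ under the weight $\exp(-aTv^4+(2a+\frac12)v^2)$. Its derivative in $T$ is $-a\,\mathrm{Cov}(v^2,v^4)<0$. It tends to infinity as $T\to0$ and to zero as $T\to\infty$. So $\tau$ has exactly one zero, and this zero is simple.

## References

[1] H. Sompolinsky and A. Zippelius, Phys. Rev. B **25** (1982) 6860.

[2] H. Sompolinsky, Phys. Rev. Lett. **47** (1981) 935.

[3] L. F. Cugliandolo and J. Kurchan, *On the out of equilibrium relaxation of the Sherrington–Kirkpatrick model*, J. Phys. A **27** (1994) 5749, cond-mat/9311016.

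[4] S. Franz, M. Mézard, G. Parisi and L. Peliti, Phys. Rev. Lett. **81** (1998) 1758; J. Stat. Phys. **97** (1999) 459.

[5] M. Bernaschi, A. Billoire, A. Maiorano, G. Parisi and F. Ricci-Tersenghi, Proc. Natl. Acad. Sci. USA **117** (2020) 17522.

[6] G. Folena and F. Zamponi, *On weak ergodicity breaking in mean-field spin glasses*, arXiv:2303.00026.

[7] J. Lang, V. Citro, L. Leuzzi and F. Ricci-Tersenghi, *Aging phase diagram and exact asymptotic energies of mixed spherical spin glasses*, arXiv:2608.20623.

[8] G. Ben Arous and A. Guionnet, Ann. Probab. **25** (1997) 1367; A. Guionnet, Probab. Theory Relat. Fields **109** (1997) 183.

[9] Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen, *Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model*, arXiv:2607.10102.

[10] G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields **120** (2001) 1.

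[11] A. Dembo, A. Guionnet and C. Mazza, math/0609546; A. Dembo and E. Subag, arXiv:1908.01126 and arXiv:2503.23342.

[12] J. R. L. de Almeida and D. J. Thouless, J. Phys. A **11** (1978) 983.

[13] D. J. Thouless, P. W. Anderson and R. G. Palmer, Phil. Mag. **35** (1977) 593; A. J. Bray and M. A. Moore, J. Phys. C **12** (1979) L441; T. Plefka, J. Phys. A **15** (1982) 1971.

[14] L. F. Cugliandolo, D. S. Dean and J. Kurchan, Phys. Rev. Lett. **79** (1997) 2168.

[15] H. Föllmer, *An entropy approach to the time reversal of diffusion processes*, Lecture Notes in Control and Information Sciences **69** (Springer, 1985); P. Cattiaux, G. Conforti, I. Gentil and C. Léonard, *Time reversal of diffusion processes under a finite entropy condition*, Ann. Inst. H. Poincaré Probab. Stat. **59** (2023).

[16] B. Huang and M. Sellke, *Strong low degree hardness for stable local optima in spin glasses*, arXiv:2501.06427.

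[17] M. Celentano, C. Cheng and A. Montanari, *The high-dimensional asymptotics of first order methods with random data*, arXiv:2112.07572.

[18] Q. Han, *Entrywise dynamics and universality of general first order methods*, arXiv:2406.19061.

[19] L. D. Pitt, Ann. Probab. **10** (1982) 496.

[20] R. S. Ellis, J. L. Monroe and C. M. Newman, Commun. Math. Phys. **46** (1976) 167.
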